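# Optimal Rates for Sectorial and $n$-Cyclically Monotone Operators in Normed Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz variational inequalities whose operator has no potential but is $\theta$-sectorial. Every $n$-cyclically monotone operator is of this kind, with $\theta=\pi/n$. We prove an online-to-batch conversion for such operators that holds in every normed space. Combined with optimistic dual averaging and a $q$-uniformly convex regularizer, it gives error $O(N^{-(1-2\theta/\pi+2/q)})$ after $N$ queries. With no regularizer it gives a Frank–Wolfe method with the affine-invariant rate $O(N^{-(1-2\theta/\pi)})$. Nonlinear hard instances show that these rates are optimal up to logarithmic factors, even for randomized methods. This determines the dimension-free exponent on every $\ell_p$ ball and for every angle.

## 1 Introduction

A monotone variational inequality consists of a convex subset $C$ of a normed space $E$ and a monotone operator $M\colon C\to E^*$. A method evaluates $M$ at $N$ points and returns some $x\in C$. Its error is measured by the weak gap or the strong gap,

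$$
\operatorname{gap}_w(x)=\sup_{u\in C}\langle M(u),x-u\rangle\ \le\ \operatorname{gap}_s(x)=\sup_{u\in C}\langle M(x),x-u\rangle .
$$

Two cases of Lipschitz operators are classical. For a general monotone operator, Mirror-Prox and its relatives have weak gap $O(1/N)$ when $C$ carries a bounded strongly convex regularizer (Nemirovski, 2004; Nesterov, 2007; Rakhlin and Sridharan, 2013). For the gradient of a convex function, acceleration gives $O(1/N^2)$ (Nesterov, 1983). The gradient rate is $N^{-1-2/q}$ on $\ell_q$ balls with $q\ge2$, and Frank–Wolfe achieves $1/N$ in every norm (d'Aspremont et al., 2018; Jaggi, 2013). Both are optimal up to a logarithm (Guzmán and Nemirovski, 2015).

Meng and Liu (2021) analyze optimistic online learning in normed spaces with $\phi$-convex regularizers. Building on Gemp and Mahadevan (2016), they observe that the analysis needs only a monotone operator, and they replace losses by integrals along polylines. The known conversions from optimistic regret to accelerated rates, however, telescope the values of a convex function (Wang and Abernethy, 2018; Cutkosky, 2019). We ask how much of this gain survives when there is no such function, for instance when the cyclic inequality of a subdifferential holds only on polygons with $n$ vertices. We also ask how the answer depends on the norm.

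The closest earlier work goes in three directions.

- Polynomial approximation gives accelerated rates for linear equations with spectrum in a prescribed region (Nevanlinna, 1993). For nonlinear operators this yields local Euclidean results (Azizian et al., 2020).
- Given a splitting into a gradient and a monotone remainder, one can accelerate the gradient part (Chen et al., 2017; Lee et al., 2026). The remainder keeps its unaccelerated rate.
- Linear-minimization methods for variational inequalities use extra structure, such as strong convexity (Gidel et al., 2017) or a representation over an auxiliary domain with a good regularizer (Juditsky and Nemirovski, 2016).

For a general $3$-cyclically monotone operator, none of these improves on the monotone exponent in $\ell_q$ or gives a rate valid in every norm.

We show that the angle and the geometry contribute additively. The exponent of $1/N$ is as follows.

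| Geometry | Monotone | $n$-cyclically monotone | Gradient |
|---|---|---|---|
| $\ell_q$, $2\le q<\infty$ | $2/q$ | $1-2/n+2/q$ | $1+2/q$ |
| Arbitrary norm | $0$ | $1-2/n$ | $1$ |

The paper makes three contributions.

- **A conversion that needs neither a potential nor a particular norm** (Theorem 4). It turns a $\theta$-sectorial problem into an online game in which the Lipschitz constant is smaller by a factor of order $T^{1-2\theta/\pi}$.
- **An upper bound for every $\phi$-convex regularizer** (Theorem 6). It holds for the strong gap, with an absolute constant. In particular, linear minimization alone solves $3$-cyclically monotone problems at rate $N^{-1/3}$ in every normed space.
- **Matching lower bounds** (Theorem 9). They hold for the weak gap, up to a factor $\ln^7(N+1)$, on all $\ell_p$ balls and for every modulus $\phi$ with $\phi(a)/a^2$ nondecreasing.

## 2 Preliminaries

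Let $E$ be a real normed space, and let $C\subset E$ be nonempty and convex, with diameter at most $D\in(0,\infty)$. Let $\psi\colon C\to\mathbb R$ be convex, and fix $\Theta>0$ with $\sup\psi-\inf\psi\le\Theta$. Put

$$
\psi^\star(\lambda)=\sup_{x\in C}\{\langle\lambda,x\rangle-\psi(x)\},\qquad 
B_\psi(x,\lambda)=\psi(x)+\psi^\star(\lambda)-\langle\lambda,x\rangle .
$$

We assume that the supremum is attained, as it is when $C$ is weakly compact and $\psi$ is lower semicontinuous. The set of maximizers is written $\partial\psi^\star(\lambda)$. Computing one of them is a *prox step*.

**Definition 1 ($\phi$-Convex; Meng and Liu, 2021).** Let $\phi\colon[0,D]\to[0,\infty)$ with $\phi(0)=0$. The function $\psi$ is $\phi$-convex if $B_\psi(x,\lambda)\ge\phi(\|x-x'\|)$ for all $x\in C$, $\lambda\in E^*$ and $x'\in\partial\psi^\star(\lambda)$.

We do not need $\phi$ to be convex, and $\psi=\phi=0$ is allowed. Throughout,

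$$0<\theta\le\pi/2,\qquad \gamma=\theta/\pi .$$

**Definition 2 (Sectorial).** Let $V$ be finite-dimensional. A linear map $J\colon V\to V^*$ is $\theta$-sectorial if

$$
\cos\theta\,\big|\langle Jv,v'\rangle-\langle Jv',v\rangle\big|\le\sin\theta\,\big(\langle Jv,v\rangle+\langle Jv',v'\rangle\big)\qquad\forall v,v'\in V. \tag{1}
$$

An operator $M\colon C\to E^*$ is $\theta$-sectorial if the following holds for every polytope $C_0\subset C$. With $V=\operatorname{span}(C_0-C_0)$, the map $x\mapsto M(x)|_V$ is a uniform limit on $C_0$ of $C^1$ maps whose derivatives satisfy (1) throughout $C_0$.

**Remark.** Condition (1) says that $\langle Jv,\bar v\rangle$ lies in the sector $|\arg|\le\theta$ for every complex vector $v$. It is a differential form of angle-boundedness (Brezis and Browder, 1975), and it involves no norm.

An operator is *$n$-cyclically monotone* if $\sum_{t=1}^n\langle M(x_t),x_t-x_{t-1}\rangle\ge0$ whenever $x_0=x_n$. The case $n=2$ is monotonicity. The linear case of part (a) below is due to Asplund (1970).

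**Lemma 1.**

(a) A continuous $n$-cyclically monotone operator is $\pi/n$-sectorial. For linear maps in finite dimension the converse holds.

(b) A Lipschitz map on $\mathbb R^m$ whose derivative satisfies (1) almost everywhere is $\theta$-sectorial.

(c) The $\theta$-sectorial operators are closed under nonnegative combinations, addition of constants, and pullbacks $x\mapsto U^*M(Ux+c)$ with $U$ bounded and linear.

All lemmas are proved in the appendices.

## 3 Sectorial Monotone Optimization

The operator $M$ is $\theta$-sectorial and satisfies $\|M(x)-M(x')\|\le L\|x-x'\|$. The method knows $C,\psi,\phi,\Theta,D,L$ and $\theta$. In each round it chooses a point of $C$ and receives the value of $M$ there.

The geometry enters our bounds through the quantities

$$
r_T^2=\sup_{0\le a\le D}\frac{a^2}{1+T\phi(a)/\Theta},\qquad \mathcal E(T)=\frac{r_T^2}{T^{1-2\gamma}} . \tag{2}
$$

Always $r_T\le D$. If $\phi(a)=ca^q$ with $q\ge2$, then $r_T\le(\Theta/(cT))^{1/q}$. Also, directly from (2),

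$$\mathcal E(T)\le k^2\,\mathcal E(kT)\qquad\text{for all real }k\ge1. \tag{3}$$

**Remark.** Traffic assignment with several vehicle classes is an example. Its operator is a sum of pullbacks of the cost maps of the edges, and it usually has no potential. By Lemma 1(c), the angle of the network is at most the largest angle of a single edge.

## 4 Strategies

We build the method in three layers: a conversion to an online game, a stage that plays this game, and a recursion over stages.

The conversion uses a factorization of $1-w$ that depends only on $\theta$. For $0<s<\pi/2$ and $0\le\xi\le2\pi$, define

$$
\omega(s)=(\sin s)^{\gamma-1}(\cos s)^{-\gamma},\qquad 
\kappa(\xi)=\int_0^{\pi/2}\omega(s)e^{i(\xi/\pi-1)s}\,ds .
$$

Since $\operatorname{Re}\kappa>0$, the function $\beta=2(\arg\kappa)'$ is well defined. Put

$$
\beta_k=\frac1{2\pi}\int_0^{2\pi}\beta(\xi)\cos k\xi\,d\xi,\qquad
Q(w)=(1-w)^\gamma\exp\sum_{k\ge1}\frac{\beta_k}{k}w^k,\qquad P(w)=\frac{1-w}{Q(w)} .
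$$

Let $P_k$, $Q_k$ and $a_k$ be the Taylor coefficients of $P$, $Q$ and $1/P$.

**Lemma 2.** The sequences $(P_k)$ and $(Q_k)$ are real and absolutely summable, $P_0=Q_0=a_0=1$, and $0\le a_k\le1$. Moreover,

$$e^{-1/2}|1-w|^\gamma\le|Q(w)|\le e^{1/2}|1-w|^\gamma\qquad(|w|\le1), \tag{4}$$

$$P(e^{-i\xi})\overline{Q(e^{-i\xi})}=(1-e^{-i\xi})\,\kappa(\xi)/\overline{\kappa(\xi)}\qquad(0\le\xi\le2\pi). \tag{5}$$

**The conversion.** Fix $\rho\in(0,1)$ and $x_0\in C$, and set $z_t=x_0$ for $t\le0$. A learner plays $z_1,\dots,z_T\in C$. The query points and the feedback vectors are

$$
x_t=P(\rho)\sum_{k\ge0}a_k\rho^kz_{t-k},\qquad 
g_t=\frac1{Q(\rho)}\sum_{k\ge0}Q_k\rho^kM(x_{t-k}). \tag{6}
$$

Both sets of weights sum to one, and the first is nonnegative. Hence $x_t\in C$. For $t\le0$ we have $x_t=x_0$ and $g_t=M(x_0)$, so each sum involves finitely many distinct vectors. The output is

$$\bar z=\rho^Tx_0+(1-\rho)\sum_{t=1}^T\rho^{T-t}z_t .$$

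Given the past, let $h_t(z)$ be the value that $g_t$ would take if $z_t=z$. One query evaluates $h_t$ at one point. By (4), its Lipschitz constant is at most

$$L\,P(\rho)/Q(\rho)\le eL(1-\rho)^{1-2\gamma}. \tag{7}$$

**A stage of length $T$.** Take

$$
\rho=e^{-9/T},\qquad \Lambda=25LT^{2\gamma-1},\qquad \eta=\frac{2\Theta}{\Lambda Tr_T^2},\qquad\eta_t=\eta\rho^{T-t}.
$$

By (7), each $h_t$ is $\Lambda$-Lipschitz. Starting from $\lambda_1=0$, the learner plays

$$
\tilde z_t\in\partial\psi^\star(\lambda_t),\qquad 
z_t\in\partial\psi^\star\big(\lambda_t-\eta_th_t(\tilde z_t)\big),\qquad 
\lambda_{t+1}=\lambda_t-\eta_tg_t .
$$

This is the strategy $S$ of Meng and Liu, with the prediction used in dual extrapolation (Nesterov, 2007). The stage returns $\bar z$ after $2T+1$ queries and $2T$ prox steps.

**The recursion.** The method $\mathcal A_0$ queries any $x\in C$ and returns a point of $\partial\psi^\star\big(-\Theta M(x)/(8Lr_1^2)\big)$. For $j\ge1$, the method $\mathcal A_j$ has three steps.

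1. Apply $\mathcal A_{j-1}$ to $M$, obtaining $x_0$.
2. Run a stage of length $4^j$ from $x_0$, obtaining $\bar z$.
3. Apply $\mathcal A_{j-1}$ to the operator $M'(v)=M\big((63\bar z+v)/64\big)$ on $C$, with Lipschitz constant $L/64$. If the result is $v$, return $(63\bar z+v)/64$.

**Remark.** Step 3 contracts the domain, as in Doikov and Nesterov (2023). It plays the role that added regularization plays in methods for small gradients (Lan et al., 2023).

## 5 Regret Analysis

For a two-sided sequence $v$, write $(Pv)_t=\sum_kP_kv_{t-k}$ and $(P^\top v)_t=\sum_kP_kv_{t+k}$, and likewise for $Q$. Our substitute for a potential is an inequality on cycles of every length.

**Lemma 3 (Cycle Inequality).** If $M$ is $\theta$-sectorial and $(v_t)$ is an $m$-periodic sequence in $C$, then

$$\sum_{t=1}^m\big\langle M(v_t),(PQ^\top v)_t\big\rangle\ge0 .$$

**Remark.** For $P=1-w$ and $Q=1$ this would be cyclic monotonicity. In the language of control theory, $PQ^\top$ is a multiplier of the type introduced by Zames and Falb (1968). The proof fills the cycle with a harmonic disc. Its boundary conditions are those of a Hall plate, which Wick (1954) treated by conformal mapping.

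**Theorem 4 (Online-to-Batch Conversion).** Let $M$ be Lipschitz and $\theta$-sectorial. For all $\rho\in(0,1)$ and all $x_0,z_1,\dots,z_T,u\in C$, the conversion (6) satisfies

$$
\langle M(u),\bar z-u\rangle\le\rho^T\langle M(x_0),x_0-u\rangle+(1-\rho)\sum_{t=1}^T\rho^{T-t}\langle g_t,z_t-u\rangle .
$$

*Proof.* Since $(1-\rho)\sum_{t\le0}\rho^{T-t}=\rho^T$, the claim is equivalent to

$$\sum_{t\le T}\rho^{-t}\langle g_t-M(u),z_t-u\rangle\ge0. \tag{8}$$

The weights in (6) sum to one, so we may translate and assume $u=0$ and $M(0)=0$. Let $C_0=\operatorname{conv}\{0,x_0,z_1,\dots,z_T\}$. Only the restrictions of the values of $M$ to the span of $C_0$ matter. We give this span a Euclidean norm $|\cdot|$, so that $|M(v)|\le L'|v|$ on $C_0$ for some $L'$. For a sequence $v$ in $C_0$, write $v_t^*=M(v_t)$.

*Step 1: the whole line.* Let $v$ be finitely supported. Periodize it, apply Lemma 3, and let the period tend to infinity. The kernel of $PQ^\top$ is summable, so

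$$\sum_{t\in\mathbb Z}\big\langle(P^\top v^*)_t,(Q^\top v)_t\big\rangle\ge0. \tag{9}$$

By truncation, (9) extends to all square-summable sequences in $C_0$.

*Step 2: the signs of $Q_k$.* Put $c_i=\sum_jP_jQ_{j+i}$. Inequality (9) also applies to the scalar operator $s\mapsto\max\{s,0\}$. Fix $i\ge1$, and take $v_0=\varepsilon>0$, $v_i=-1$ and all other entries zero. We get $\varepsilon(c_0\varepsilon-c_i)\ge0$, hence $c_i\le0$. Therefore, for $k\ge1$,

$$Q_k=\sum_{i,j\ge0}a_iP_jQ_{k+i+j}=\sum_{i\ge0}a_ic_{k+i}\le0 .$$

The double sum converges absolutely because $(a_i)$ is bounded. Since $Q_0=1$ and $Q(1)=0$, the numbers $q_k=-Q_k$, $k\ge1$, form a probability distribution. In particular, $\operatorname{Re}Q\ge0$ on the closed unit disc.

*Step 3: half-lines.* We claim that for finitely supported $v$ and every $t_0$,

$$\sum_{t\ge t_0}\big\langle(P^\top v^*)_t,(Q^\top v)_t\big\rangle\ge0. \tag{10}$$

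We may take $t_0=0$. The sum then involves no $v_t$ with $t<0$. For $\varepsilon>0$, redefine these entries successively by

$$(1+\varepsilon)v_t=\sum_{k\ge1}q_kv_{t+k},\qquad t=-1,-2,\dots$$

They lie in $C_0$, and $(Q^\top v)_t=-\varepsilon v_t$ for $t<0$. Their generating function is

$$
\sum_{j\ge0}v_{-1-j}w^j=\frac{f(w)}{Q(w)+\varepsilon},\qquad 
f(w)=\sum_{j\ge0}w^j\sum_{k>j}q_kv_{k-1-j}.
$$

The function $f$ is bounded on the disc and does not depend on $\varepsilon$. By Parseval's identity,

$$
\varepsilon\sum_{t<0}|v_t|^2\le\frac{\sup|f|^2}{2\pi}\int_0^{2\pi}\frac{\varepsilon\,d\xi}{|Q(e^{i\xi})|^2+\varepsilon^2}.
$$

The integrand is at most $1/(2|Q|)$, which is integrable by (4). So the right side tends to zero with $\varepsilon$. Apply (9) to the modified sequence. The terms with $t<0$ contribute $O(\varepsilon\sum_t|v_t|^2)$, which tends to zero. This proves (10).

*Step 4: weights.* Multiply (10) by $(1-\rho)\rho^{-t_0}$ and sum over $t_0\in\mathbb Z$. The term with index $t$ receives total weight $\rho^{-t}$. Put

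$$\check v_t=\rho^{-t/2}v_t,\qquad \check v^*_t=\rho^{-t/2}v^*_t,\qquad \check P(w)=P(\sqrt\rho\,w),\qquad \check Q(w)=Q(\sqrt\rho\,w).$$

Since convolutions commute,

$$
0\le\sum_t\big\langle(\check P^\top\check v^*)_t,(\check Q^\top\check v)_t\big\rangle
=\sum_t\big\langle(\check Q\check v^*)_t,(\check P\check v)_t\big\rangle. \tag{11}
$$

By truncation, (11) holds for every sequence in $C_0$ for which $\check v$ is square-summable.

Finally, set $z_t=0$ for $t>T$ and define $x_t,g_t$ by (6) for all $t$. The sequence $\check z$ is square-summable, and so is $\check x=P(\rho)\check P^{-1}\check z$. For $v=x$ we have

$$(\check P\check v)_t=P(\rho)\rho^{-t/2}z_t,\qquad(\check Q\check v^*)_t=Q(\rho)\rho^{-t/2}g_t .$$

Thus (11) gives (8). ∎

**Remark.** For gradients, the choice $P=1-w$, $Q=1$ is the conversion of Cutkosky (2019) with geometric weights. Inequality (8) is then closely related to the weighted off-by-one inequality of Lessard et al. (2016). For $\theta>0$ the averaging has fractional order $1-\gamma$, and the learner receives a fractional difference of order $\gamma$ of the operator values.

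The optimistic regret bound now controls one stage.

**Lemma 5.** A stage of length $T$ started at $x_0$ satisfies

$$\operatorname{gap}_w(\bar z)\le e^{-9}\operatorname{gap}_s(x_0)+340\,L\,\mathcal E(T).$$

**Theorem 6 (Upper Bound).** There is an absolute constant $K$ with the following property. Let $\psi$ be $\phi$-convex, and let $M$ be $L$-Lipschitz and $\theta$-sectorial. For every $N\ge1$, a deterministic method with at most $N$ queries and $N$ prox steps returns $x\in C$ such that

$$\operatorname{gap}_s(x)\le K\,\frac{L\,r_N^2}{N^{1-2\theta/\pi}} .$$

*Proof.* Let $K_0=4\cdot10^4$. We show by induction that, for every admissible $M$ and $L$, the output of $\mathcal A_j$ has strong gap at most $K_0L\mathcal E(4^j)$.

Let $c$ minimize $\psi$. Every $u\in C$ has $\phi(\|u-c\|)\le\Theta$, so $\|u-c\|^2\le2r_1^2$. The squared diameter of $C$ is therefore at most $8r_1^2$. If $\mathcal A_0$ queries $x$ and returns $z$, then

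$$\langle M(z),z-u\rangle\le\langle M(x),z-u\rangle+8Lr_1^2\le16Lr_1^2 .$$

This proves the case $j=0$.

Let $j\ge1$ and $\epsilon=L\mathcal E(4^j)$. By induction and (3), $\operatorname{gap}_s(x_0)\le16K_0\epsilon$. Lemma 5 gives

$$\operatorname{gap}_w(\bar z)\le(16e^{-9}K_0+340)\epsilon .$$

The operator $M'$ is $\theta$-sectorial and $L/64$-Lipschitz, so the strong gap of $v$ for $M'$ is at most $K_0\epsilon/4$. The returned point $x$ satisfies $M(x)=M'(v)$ and $x-v=63(\bar z-x)$. Hence, for every $u\in C$,

$$
\begin{aligned}
\langle M(x),x-u\rangle&=\langle M'(v),v-u\rangle+63\langle M(x),\bar z-x\rangle\\
&\le\big(K_0/4+63(16e^{-9}K_0+340)\big)\epsilon\ \le\ K_0\epsilon .
\end{aligned}
$$

The number of queries satisfies $N_0=1$ and $N_j\le2N_{j-1}+2\cdot4^j+1$, so $N_j\le5\cdot4^j$. The same bound holds for prox steps. Take the largest $j$ with $5\cdot4^j\le N$, or $j=0$ if $N<5$. By (3), the theorem follows with $K=400K_0$. ∎

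## 6 Instantiations

### 6.1 $\psi$ is Zero

A prox step is now a linear minimization over $C$, and $r_N=D$.

**Corollary 7 (Frank–Wolfe for Sectorial Operators).** In every normed space, $N$ queries and $N$ linear minimizations give

$$\operatorname{gap}_s(x)\le K\,LD^2N^{-(1-2\theta/\pi)}.$$

For a Lipschitz $n$-cyclically monotone operator, the exponent is $1-2/n$.

**Remark.** When $\psi=0$, the scale $\eta$ does not affect the iterates. The method then uses neither the norm nor $L$. It is affine invariant, and the bound holds for all norms at once.

### 6.2 $\psi$ is Negative Entropy

On the simplex in $\ell_1^d$, Pinsker's inequality gives $\phi(a)=a^2/2$, and $\Theta=\ln d$. Hence

$$\operatorname{gap}_s(x)\le 2KL\,(\ln d)\,N^{-(2-2\theta/\pi)} .$$

### 6.3 $\psi$ is a Power of the Norm

Let $C$ be the unit ball of $\ell_p^d$.

- For $2\le p<\infty$, take $\psi=\|\cdot\|_p^p/p$, $\phi(a)=2^{2-p}a^p/p$ and $\Theta=1/p$. Then $r_N^2\le4N^{-2/p}$.
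- For $1<p<2$, take $\psi=\|\cdot\|_p^2/2$, $\phi(a)=(p-1)a^2/2$ and $\Theta=1/2$. Then $r_N^2\le1/((p-1)N)$.
- For $p\in\{1,\infty\}$, take $\psi=0$.

In all cases, uniformly in $d$,

$$
\operatorname{gap}_s(x)=O_p\big(L\,N^{-(1-2\theta/\pi+2/q)}\big),\qquad 
q=\begin{cases}\max\{p,2\},&1<p\le\infty,\\ \infty,&p=1.\end{cases} \tag{12}
$$

## 7 Lower Bounds

The main task is to build a sectorial operator that reveals one coordinate per query and is Lipschitz from $\ell_\infty$ to $\ell_1$. Let $\triangle$ be the probability simplex in $\mathbb R^m$.

**Lemma 8 (Sectorial Chain).** Let $m\ge2$, $\ell=5\ln m$, $\alpha=2\gamma(1-1/\ell)$ and $\tau=m^{-\alpha}$. There is a map $\mu\colon\mathbb R^m\to\triangle$ with the following properties.

(a) The operator $-\mu$ is $\theta$-sectorial. If $\theta=\pi/n$, it is $n$-cyclically monotone.

(b) $\|\mu(s)-\mu(s')\|_1\le16\ell^7\|s-s'\|_\infty$.

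(c) On the set where $|s_j|\le\tau/4$ for all $j\ge t$, the vector $\mu(s)$ is supported on $\{1,\dots,t\}$ and depends only on $s_1,\dots,s_t$.

(d) $\langle\mu(s),s\rangle\le s_m+5m\tau$.

We hide this chain behind random functionals, a standard device (Carmon et al., 2020; Diakonikolas and Guzmán, 2020).

**Theorem 9 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $N\ge1$. In each setting below, every randomized method with $N$ queries satisfies

$$\mathbb E\operatorname{gap}_w(x)\ge\frac{c}{\ln^7(N+1)}\cdot\frac{L\,r^2}{N^{1-2\theta/\pi}}$$

for some $L$-Lipschitz $\theta$-sectorial operator. If $\theta=\pi/n$, the operator can be taken $n$-cyclically monotone.

(a) The set $C$ is the unit ball of $\ell_p^d$, where $1\le p\le\infty$ and $d$ is large enough. Here $r=N^{-1/q}$, with $q$ as in (12). For $p\ge2$, a dimension of order $N^4\ln(N+1)$ suffices.

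(b) The parameters $D,\Theta,\phi$ are given, with $\phi(a)/a^2$ nondecreasing, and $(E,C,\psi)$ is a suitable finite-dimensional setup with these parameters. Here $r=r_N$.

*Proof.* Put $m=N+1$. Suppose that $\delta>0$ and that $u_1,\dots,u_m$ are independent random functionals of norm at most one, with two properties.

(i) For every realization, some $x^\circ\in C$ has $\langle u_j,x^\circ\rangle=\delta$ for all $j$.

(ii) For every fixed $x\in C$ and every $j$, $\ \mathbb P\big(|\langle u_j,x\rangle|>\delta/(100m)\big)\le1/(2m^2)$.

Define

$$
R=25m\tau,\qquad Ux=\frac R\delta\big(\langle u_j,x\rangle\big)_{j\le m},\qquad 
M(x)=-\frac{L\delta}{16\ell^7R}\sum_j\mu_j(Ux)\,u_j .
$$

This operator is a positive multiple of a pullback of $-\mu$, so it inherits the properties in Lemma 8(a). It is $L$-Lipschitz by Lemma 8(b).

*The last functional stays hidden.* Fix the internal randomness of the method. Let $M_t$ be defined like $M$, with $u_j$ replaced by zero for $j>t$. Run the method, answering its $t$-th query $x_t$ with $M_t(x_t)$, and call its output $x_m$. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$. By (ii) and a union bound, with probability at least $1/2$,

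$$|(Ux_t)_j|\le\tau/4\qquad\text{for all }1\le t\le j\le m .$$

On this event, Lemma 8(c) gives $M_t(x_t)=M(x_t)$ for every query. The run is then the true run on $M$.

*The gap is large.* On the same event, put $x'=(x_m+x^\circ)/2$ and $s'=Ux'$. By Lemma 8(d),

$$\langle\mu(s'),s'\rangle\le R/2+\tau/8+R/5\le4R/5 .$$

Since $x_m-x'=x'-x^\circ$,

$$
\operatorname{gap}_w(x_m)\ge\langle M(x'),x'-x^\circ\rangle
=\frac{L\delta^2}{16\ell^7R}\Big(1-\frac{\langle\mu(s'),s'\rangle}{R}\Big)
\ge\frac{L\delta^2m^{\alpha-1}}{2000\,\ell^7}.
$$

Here $m^\alpha\ge e^{-1/5}m^{2\gamma}$. The weak gap is nonnegative, so averaging gives one realization of $M$ with the claimed bound, provided $\delta\ge r/4$.

*The functionals.* Split $\mathbb R^{mb}$ into $m$ blocks of size $b=\lceil8\cdot10^4m^3\ln(4m^2)\rceil$. Let $\varepsilon_j$ have independent uniform signs on block $j$ and zeros elsewhere.

For $p=q\ge2$, take

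$$u_j=b^{1/q-1}\varepsilon_j,\qquad x^\circ=\tfrac12(mb)^{-1/q}\sum_j\varepsilon_j,\qquad\delta=\tfrac12m^{-1/q}.$$

Then $u_j$ has dual norm one, $\|x^\circ\|_q=1/2$, and (i) holds. For $\|x\|_q\le1$, the variable $\langle u_j,x\rangle$ is a sum of independent signs whose squared coefficients total at most $1/b$. As $\delta^2\ge1/(4m)$, Hoeffding's inequality gives (ii). Any further coordinates are ignored.

For $1<p<2$ and large $d$, Dvoretzky's theorem applied to the dual of $\ell_p^d$ gives a linear map $\Gamma\colon\ell_p^d\to\ell_2^{mb}$ such that $\Gamma C$ lies between the balls of radii $1/2$ and $1$. Compose the functionals for $q=2$ with $\Gamma$. For $p=1$, map the basis of $\ell_1^d$ onto the vertices of $[-1,1]^{mb}$ and compose with the functionals for $q=\infty$. This proves (a).

For (b), put $a=r_N/2$. By (2), some $a'\le D$ has $a^2<a'^2/(1+N\phi(a')/\Theta)$. Then $a<a'$, and

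$$\phi(a)\le a^2\phi(a')/a'^2\le\Theta/N .$$

Writing $x_{(j)}$ for block $j$ of $x$, take

$$
\|x\|=\max_jb^{-1/2}\|x_{(j)}\|_2,\qquad C=[-a/2,a/2]^{mb},\qquad \psi(x)=\frac{\phi(a)}{a^2b}\|x\|_2^2 .
$$

The diameter of $C$ is $a\le D$, and $\sup\psi-\inf\psi=m\phi(a)/4\le\Theta$. For $x'\in\partial\psi^\star(\lambda)$,

$$B_\psi(x,\lambda)\ge\frac{\phi(a)}{a^2}\|x-x'\|^2\ge\phi(\|x-x'\|).$$

Now take $u_j=\varepsilon_j/b$, $\delta=a/2$ and $x^\circ=\delta\sum_j\varepsilon_j$. Property (i) is immediate, and Hoeffding's inequality again gives (ii). ∎

## 8 Conclusions and Future Work

For $\theta$-sectorial operators, optimism with a $\phi$-convex regularizer achieves error of order $Lr_N^2/N^{1-2\theta/\pi}$. The factor $r_N^2$ depends only on the geometry, and the remaining power of $N$ depends only on the angle. Theorem 9 shows that the product is optimal up to logarithms. In particular, three is the least order of cyclic monotonicity that allows a polynomial rate valid in all normed spaces.

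The logarithmic gap between the two bounds remains open, and we have not optimized the constants. The conversion stores the whole history of a stage, so a version with short memory would be useful. We also leave open the optimal rates for Hölder continuous operators and for noisy feedback.

## References

- E. Asplund (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, Part 1.
- A. d'Aspremont, C. Guzmán, M. Jaggi (2018). Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.* 28.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*. arXiv:2001.00602.
- H. Brezis, F. Browder (1975). Nonlinear integral equations and systems of Hammerstein type. *Adv. Math.* 18.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
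- Y. Chen, G. Lan, Y. Ouyang (2017). Accelerated schemes for a class of variational inequalities. *Math. Program.* 165.
- A. Cutkosky (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.
- J. Diakonikolas, C. Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21.
- N. Doikov, Y. Nesterov (2023). Affine-invariant contracting-point methods for convex optimization. *Math. Program.* 198.
- I. Gemp, S. Mahadevan (2016). Online monotone optimization. arXiv:1608.07888.
- G. Gidel, T. Jebara, S. Lacoste-Julien (2017). Frank–Wolfe algorithms for saddle point problems. *AISTATS*.
- C. Guzmán, A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- A. Juditsky, A. Nemirovski (2016). Solving variational inequalities with monotone operators on domains given by linear minimization oracles. *Math. Program.* 156.
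- G. Lan, Y. Ouyang, Z. Zhang (2023). Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
- J. Lee, E. K. Ryu, C. Yun (2026). Nesterov acceleration with operator decomposition. arXiv:2604.11105.
- L. Lessard, B. Recht, A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- Q. Meng, J. Liu (2021). A unified analysis method for online optimization in normed vector space. arXiv:2112.12134.
- A. Nemirovski (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15.
- Y. Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27.
- Y. Nesterov (2007). Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.* 109.
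- O. Nevanlinna (1993). *Convergence of Iterations for Linear Equations*. Birkhäuser.
- A. Rakhlin, K. Sridharan (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- J.-K. Wang, J. Abernethy (2018). Acceleration through optimistic no-regret dynamics. *NeurIPS*.
- R. F. Wick (1954). Solution of the field problem of the germanium gyrator. *J. Appl. Phys.* 25.
- G. Zames, P. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.

## Appendix A. Proof of Lemma 1

(a) Let $J$ be linear, and write an $n$-periodic sequence as $x_t=\sum_\xi\hat x_\xi e^{i\xi t}$, where $\xi=2\pi k/n$ and $0\le k<n$. Then

$$\sum_{t=1}^n\langle Jx_t,x_t-x_{t-1}\rangle=n\sum_\xi\operatorname{Re}\Big[(1-e^{i\xi})\langle J\hat x_\xi,\overline{\hat x_\xi}\rangle\Big].$$

For $\xi\ne0$, the argument of $1-e^{i\xi}$ is at most $\pi/2-\pi/n$ in absolute value, and the two extremes occur at $k=1$ and $k=n-1$. So (1) with $\theta=\pi/n$ makes every term nonnegative. For the converse with $n\ge3$, test the sequences $x_t=\operatorname{Re}(ve^{\pm2\pi it/n})$. For $n=2$, both conditions say that $\langle Jv,v\rangle\ge0$ for real $v$.

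Now let $M$ be continuous and $n$-cyclically monotone. Let $Y$ be a random point with a smooth density compactly supported in the relative interior of $C_0$. The maps $x\mapsto\mathbb E\,M((1-\varepsilon)x+\varepsilon Y)|_V$ are smooth and $n$-cyclically monotone, and they converge uniformly to $M|_V$ on $C_0$. Their derivatives are $n$-cyclically monotone linear maps, so they satisfy (1).

(b) Condition (1) defines a closed convex cone, so mollification preserves it.

(c) Each operation preserves (1) and can be applied to the approximating maps. ∎

## Appendix B. Proof of Lemma 2

Put $b=\xi/\pi-1\in[-1,1]$. From $(\arg\kappa)'=\operatorname{Im}(\kappa'\bar\kappa)/|\kappa|^2$ we obtain

$$
\beta(\xi)=\frac2\pi\cdot\frac{\iint s\cos(b(s-s'))\,\omega(s)\omega(s')\,ds\,ds'}{\iint\cos(b(s-s'))\,\omega(s)\omega(s')\,ds\,ds'} .
$$

The cosines are nonnegative, so $0\le\beta\le1$. Also $\beta(2\pi-\xi)=\beta(\xi)$.

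The identity $\int_0^{\pi/2}\tan^as\,ds=\pi/(2\cos(\pi a/2))$, valid for $|a|<1$, gives

$$\kappa(2\pi)=\overline{\kappa(0)}=\frac\pi2\Big(\frac1{\sin(\theta/2)}+\frac i{\cos(\theta/2)}\Big).$$

Thus $\arg\kappa$ runs from $-\theta/2$ to $\theta/2$, and $\beta$ has mean $\gamma$. It follows that $|\beta_k|\le\gamma$. The variance of $\beta$ is $2\sum\beta_k^2\le1/4$, so by Cauchy–Schwarz,

$$\sum_{k\ge1}|\beta_k|/k\le\pi/\sqrt{48}<1/2 .$$

This gives (4). It also gives the absolute summability, since $(1-w)^\gamma$ and $(1-w)^{1-\gamma}$ have summable coefficients.

Next,

$$1/P(w)=\exp\sum_{k\ge1}(1-\gamma+\beta_k)\frac{w^k}k,\qquad 0\le1-\gamma+\beta_k\le1 .$$

Comparing coefficients with $1/(1-w)$ gives $0\le a_k\le1$.

Finally, integrate the Fourier series of $\beta$. For $0<\xi<2\pi$,

$$\arg\kappa(\xi)=\frac{\gamma(\xi-\pi)}2+\sum_{k\ge1}\frac{\beta_k}k\sin k\xi=-\arg Q(e^{-i\xi}).$$

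Hence $\overline Q/Q=\kappa/\bar\kappa$, which gives (5). At $\xi=0$ and $\xi=2\pi$, both sides of (5) vanish. ∎

## Appendix C. Proof of Lemma 3

Let $C_0$ be the convex hull of the $v_t$, and let $V=\operatorname{span}(C_0-C_0)$. By Definition 2, we may assume that $M\colon C_0\to V^*$ is $C^1$ and that its derivative satisfies (1). After a translation we may write

$$v_t=\sum_\xi\hat v_\xi e^{i\xi t},\qquad \xi=2\pi k/m,\quad1\le k\le m-1 ,$$

so that $C_0\subset V$.

*Step 1: a holomorphic disc.* Using principal powers, extend $\omega$ to the upper half-plane by

$$\omega(\zeta)=2e^{i\pi(\gamma-1)/2}e^{i\zeta}(1-e^{2i\zeta})^{\gamma-1}(1+e^{2i\zeta})^{-\gamma}.$$

This agrees with the earlier definition on $(0,\pi/2)$, and

$$\omega(\zeta+\pi)=-\omega(\zeta),\qquad\omega(-s)=-e^{i\theta}\omega(s)\quad(0<s<\pi/2). \tag{13}$$

Define

$$h(\zeta)=\frac1{\sin\theta}\sum_\xi\frac{(1-e^{-i\xi})\hat v_\xi}{\overline{\kappa(\xi)}}\,e^{i(\xi/\pi-1)\zeta}.$$

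For real $\zeta$ the terms for $\xi$ and $2\pi-\xi$ are conjugate, so $h(\zeta)$ is real.

Let $Z$ be a primitive of $i\omega h$. The function $\omega h$ is a power series in $w=e^{2i\zeta/m}$ without constant term. Hence $Z$ is a holomorphic function of $w$ on the unit disc, with values in the complexification of $V$. The boundary singularities of $\omega$ have exponents $\gamma-1$ and $-\gamma$, both greater than $-1$. So $Z$ is continuous on the closed disc. Put

$$X=\operatorname{Re}Z,\qquad Y=\operatorname{Re}(e^{-i\theta}Z).$$

*Step 2: boundary values.* On the interval $I_t=[\pi t,\pi t+\pi/2]$, the function $\omega h$ is real. Thus $X$ is constant there, and $Y'=\sin\theta\,\omega h$. By (5),

$$
\int_{I_t}dY=\sum_\xi(1-e^{-i\xi})\frac{\kappa(\xi)}{\overline{\kappa(\xi)}}\hat v_\xi e^{i\xi t}=(PQ^\top v)_t. \tag{14}
$$

Between $I_{t-1}$ and $I_t$, write $\zeta=\pi t-s$. By (13), $Y'=0$ and $X'=\sin\theta\,\omega(s)(-1)^th(\pi t-s)$ there. The increment of $X$ over this interval is therefore

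$$\sum_\xi(1-e^{-i\xi})\hat v_\xi e^{i\xi t}=v_t-v_{t-1}.$$

We choose the constant of integration so that $X=v_t$ on $I_t$ for every $t$.

*Step 3: $X$ takes values in $C_0$.* Let $f$ be a real linear functional on $V$, extended complex-linearly, for which $f(Z)$ is nonconstant. The harmonic function $f(X)$ attains its maximum on the boundary of the disc. Suppose it does so at a point $\zeta_0$ outside all the $I_t$. The function $Z$ is analytic near $\zeta_0$, and

$$f(Z(\zeta))-f(Z(\zeta_0))=c(\zeta-\zeta_0)^k(1+o(1))$$

for some $k\ge1$ and some nonzero $c\in ie^{i\theta}\mathbb R$.

If $k=1$, then $\operatorname{Re}c\ne0$, so $f(X)$ increases along the boundary in one direction. If $k\ge2$, then $(\zeta-\zeta_0)^k$ takes every argument in the closed upper half-plane, so $f(X)$ again exceeds its value at $\zeta_0$. Both cases are impossible. Hence $f(X)\le\max_tf(v_t)$ for every $f$, which means that $X\in C_0$.

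*Step 4: Stokes' theorem.* Write $w=w_1+iw_2$ and $dZ/dw=v+iv'$. Then

$$
\partial_1X=v,\quad\partial_2X=-v',\quad\partial_1Y=v\cos\theta+v'\sin\theta,\quad\partial_2Y=v\sin\theta-v'\cos\theta .
$$

With $J=M'(X)$, the exterior derivative of the form $\langle M(X),dY\rangle$ has density

$$\sin\theta\,\big(\langle Jv,v\rangle+\langle Jv',v'\rangle\big)+\cos\theta\,\big(\langle Jv',v\rangle-\langle Jv,v'\rangle\big).$$

This is nonnegative by (1). So the integral of $\langle M(X),dY\rangle$ over each positively oriented circle $|w|=\varrho<1$ is nonnegative.

Let $\varrho\to1$. Dominated convergence applies, because $|\sin(s+i\varepsilon)|\ge|\sin s|$ and $|\cos(s+i\varepsilon)|\ge|\cos s|$. On the boundary, $dY$ vanishes outside the $I_t$, and $X=v_t$ on $I_t$. Now (14) gives the lemma. ∎

## Appendix D. Proof of Lemma 5

The first part is the usual optimistic analysis, in the form given by Meng and Liu. Put $\hat g_t=h_t(\tilde z_t)$, and choose $\tilde z_{T+1}\in\partial\psi^\star(\lambda_{T+1})$. Expanding $B_\psi$ gives the identity

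$$
\begin{aligned}
\eta_t\langle g_t,z_t-u\rangle={}&B_\psi(u,\lambda_t)-B_\psi(u,\lambda_{t+1})+\eta_t\langle g_t-\hat g_t,z_t-\tilde z_{t+1}\rangle\\
&-B_\psi(z_t,\lambda_t)-B_\psi(\tilde z_{t+1},\lambda_t-\eta_t\hat g_t).
\end{aligned}
$$

Let $a=\|z_t-\tilde z_t\|$ and $b=\|z_t-\tilde z_{t+1}\|$. Since $\|g_t-\hat g_t\|\le\Lambda a$ and $\eta_t\le\eta$, the last three terms total at most

$$\tfrac12\eta\Lambda(a^2+b^2)-\phi(a)-\phi(b).$$

By (2), $\tfrac12\eta\Lambda a^2=\Theta a^2/(Tr_T^2)\le\Theta/T+\phi(a)$, and the same holds for $b$. Sum over $t$, and use $B_\psi(u,0)\le\Theta$ and $B_\psi\ge0$. This yields

$$\sum_{t=1}^T\rho^{T-t}\langle g_t,z_t-u\rangle\le\frac{3\Theta}\eta=\frac32\Lambda Tr_T^2 .$$

Apply Theorem 4 with $\rho^T=e^{-9}$ and $1-\rho\le9/T$. The constant is $9\cdot\frac32\cdot25<340$. ∎

## Appendix E. Proof of Lemma 8

We construct a strongly monotone map $G$ on $\triangle$ and invert it. For $h\in\mathbb R^m$, let $H_j=\sum_{i\ge j}h_i$ for $1\le j\le m$. Extend both $h$ and $H$ by zero to all other integers.

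*Step 1: the linear part.* Let $\sigma_k\ge0$ be the Taylor coefficients of $(1-w)^{\alpha-1}$. Then $\sigma_0=1$, and

$$\sum_{k<m}\sigma_k=\prod_{k=1}^{m-1}\Big(1+\frac{1-\alpha}k\Big)\le e\,m^{1-\alpha}.$$

Define a matrix $A$ by

$$(Ah)_j=\sum_{i=1}^j\sum_{k\ge0}\sigma_kh_{i+k}.$$

Then $\langle Ah,h'\rangle=\sum_iH'_i\sum_k\sigma_k(H_{i+k}-H_{i+k+1})$. In the variables $H$, this is the form of a convolution with symbol $(1-e^{i\xi})^\alpha$. Hence $A$ is sectorial with angle $\theta'=\pi\alpha/2=\theta(1-1/\ell)$.

Since $1-\alpha\ge1/\ell$,

$$\cos\theta'\ge1/\ell,\qquad\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\xi}|^{-\alpha}d\xi\le\frac1{1-\alpha}\le\ell .$$

Fourier inversion and Cauchy–Schwarz now give

$$
\langle Ah,h\rangle\ge\frac{\cos\theta'}{2\pi}\int_{-\pi}^\pi|1-e^{i\xi}|^\alpha|\hat H(\xi)|^2d\xi\ge\ell^{-2}\|H\|_\infty^2. \tag{15}
$$

Let $S$ be the symmetric part of $A$. The matrix $A_0=A-S/\ell$ is $\theta$-sectorial. For $\theta<\pi/2$ this follows from $\tan\theta'\le(1-1/\ell)\tan\theta$. For $\theta=\pi/2$ it follows from $S\succeq0$.

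*Step 2: the nonlinear part.* We add an entropy in which each coordinate is weighted by the mass that follows it. For $\mu\in\triangle$, put

$$
f(a)=\int_0^a\ln(1+m^2s)\,ds,\qquad\Pi_j=\sum_{i=j}^m(\mu_i+m^{-2}),\qquad W(\mu)=\sum_{j=1}^mf(\mu_j)\Pi_{j+1},
$$

where $\Pi_{m+1}=0$. On $[0,1]$ we have $0\le f'\le\ell$. Therefore

$$\partial_jW=f'(\mu_j)\Pi_{j+1}+\sum_{i<j}f(\mu_i)\in[0,3\ell]. \tag{16}$$

The Hessian of $W$ is

$$\nabla^2W[h,h]=\sum_j\frac{\Pi_j}{\mu_j+m^{-2}}h_j^2-\|h\|_2^2+2\sum_jf'(\mu_j)h_jH_{j+1}.$$

We have

$$\sum_j\frac{\mu_j+m^{-2}}{\Pi_j}\le1+\ln\frac{\Pi_1}{\Pi_m}\le1+\ln(m^2+m)\le\ell .$$

By Cauchy–Schwarz, the first sum in the Hessian is thus at least $\|h\|_1^2/\ell$. Also $\|h\|_2^2\le2\|h\|_1\|H\|_\infty$. It follows that

$$
\nabla^2W[h,h]\ge\frac{\|h\|_1^2}\ell-4\ell\|h\|_1\|H\|_\infty\ge\frac{\|h\|_1^2}{2\ell}-8\ell^3\|H\|_\infty^2. \tag{17}
$$

Let $\nu=1/(8\ell^6)$, and define

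$$
\Psi(\mu)=\frac{\langle S\mu,\mu\rangle}{2\ell}+\nu W(\mu)+\tau\sum_jj\mu_j,\qquad G=A_0+\nabla\Psi .
$$

By (15) and (17), $\nabla^2\Psi[h,h]\ge\|h\|_1^2/(16\ell^7)$ on $\triangle$. So $G$ is strongly monotone in $\ell_1$ with this modulus, and its derivative is $\theta$-sectorial. If $\theta=\pi/n$, then $G$ is $n$-cyclically monotone, by Lemma 1(a) for $A_0$ and the convexity of $\Psi$.

In coordinates, $G_j=(A\mu)_j+\nu\,\partial_jW+\tau j$. Hence

$$0\le G_j\le(e+2)m^{1-\alpha}\le5m\tau. \tag{18}$$

*Step 3: inversion.* Let $\mu(s)$ be the unique $\mu\in\triangle$ such that

$$\langle G(\mu)+s,\mu'-\mu\rangle\ge0\qquad\forall\mu'\in\triangle. \tag{19}$$

It exists because $G$ is continuous and $\triangle$ is compact and convex, and it is unique by strong monotonicity. Condition (19) says that $\mu$ is supported on the indices that minimize $G_j(\mu)+s_j$. Comparing with the index $m$ and using (18) gives (d). Adding the inequalities (19) for $s$ and $s'$ gives (b).

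For (a), let $s$ be a point of differentiability of $\mu$, and let $I$ be the support of $\mu(s)$. Let $h$ and $h'$ be the derivatives of $\mu$ in directions $v$ and $v'$. They sum to zero. They also vanish outside $I$, since those coordinates of $\mu$ are at their minimum.

Near $s$, the numbers $G_j(\mu)+s_j$ for $j\in I$ remain equal to one another. So $G'(\mu)h+v$ is constant on $I$, and

$$\langle-h',v\rangle=\langle G'(\mu)h,h'\rangle .$$

Thus the derivative of $-\mu$ satisfies (1), and Lemma 1(b) applies.

If $\theta=\pi/n$, let $(s^t)$ be $n$-periodic and put $\mu^t=\mu(s^t)$. By (19),

$$
\sum_t\langle-\mu^t,s^t-s^{t-1}\rangle=\sum_t\langle-s^t,\mu^t-\mu^{t+1}\rangle\ge\sum_t\langle G(\mu^t),\mu^t-\mu^{t+1}\rangle\ge0 .
$$

This completes (a).

For (c), let $k$ be the last index in the support of $\mu=\mu(s)$, and suppose that $k>t$. Then $(A\mu)_k-(A\mu)_{k-1}=\mu_k$. By (16),

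$$\partial_kW-\partial_{k-1}W\ge-f'(\mu_{k-1})\Pi_k\ge-\ell(\mu_k+1/m).$$

Since $\nu\ell\le1/8$ and $1/m\le\tau$,

$$G_k-G_{k-1}\ge\mu_k+\tau-\nu\ell(\mu_k+1/m)>\tau/2\ge s_{k-1}-s_k .$$

So $k$ does not minimize $G_j+s_j$, which is a contradiction. Therefore $\mu(s)$ is supported on $\{1,\dots,t\}$. It is then the unique solution of (19) restricted to that face of $\triangle$, and this restricted problem involves only $s_1,\dots,s_t$. ∎
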